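\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RLB}{R_{\mathrm{LB}}}
\newcommand{\RUB}{R_{\mathrm{UB}}}

\begin{document}

\title{\LARGE A Short Proof of the Capacity Bounds for Single-Server
Popularity-Aware Private Information Retrieval with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the capacity bounds of Gomez-Leos and
Heidarzadeh for single-server Popularity-Aware Private Information Retrieval
with Side Information (PA-PIR-SI). In this problem, a user who holds $M$ of the
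server's $K$ messages must obtain another one without disclosing which, and the
messages may differ in popularity. We derive the lower bound from one rejection
step: the user draws a partition of the messages, and either sends it or falls
back on an MDS code. The probability of sending it is chosen so that privacy
follows from a single cancellation. We derive the upper bound by applying the
chain rule once, along a randomly chosen ordering of the messages. The original
theorem assumes that $M+1$ divides $K$ and that $M+1<\sqrt{K}$. Our proof does
not use the second assumption, and the first can be dropped by rounding
$K/(M+1)$ up. Like the original scheme, ours needs a field with at least $K$
elements. Its rate is never lower, and is higher for some popularity profiles.
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) asks how much a user must download in order
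to read one of $K$ remotely stored messages while hiding which one is being
read. With one server, all $K$ messages are needed~\cite{CGKS}. With several
servers much less suffices, and the best download rate, called the
\emph{capacity}, was determined by Sun and Jafar~\cite{SJ}.

Side information reduces the download even with one server. Kadhe \emph{et
al.}~\cite{KGHERS} considered a user who already holds $M$ messages, without the
server knowing which. For uniformly distributed demand and side information,
they showed that the capacity is $\lceil K/(M+1)\rceil^{-1}$ and is attained by
their Partition-and-Code scheme. Their MDS Code scheme has rate $1/(K-M)$, and
is private under every distribution. Later variants include multiple
demands~\cite{LG}, coded side information~\cite{HKS}, and leaky
privacy~\cite{HB}.

Gomez-Leos and Heidarzadeh~\cite{GH} introduced the PA-PIR-SI problem, in which
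some messages are requested more often than others. Partition-and-Code can then
leak information about the demand. Assuming that $M+1$ divides $K$ and
$M+1<\sqrt K$, their main theorem places the single-server capacity between
$(M+1)/K$ and an explicit lower bound $\RLB$. This lower bound is the rate of
their Randomized Code Selection (RCS) scheme, which tosses a biased coin to
choose one of the two schemes of~\cite{KGHERS}. To prove privacy, they compute
the server's posterior distribution, derive a system of pairwise constraints on
the coin biases, and link every bias to a reference bias. The last step uses a
case analysis and an auxiliary partition found by the pigeonhole principle. We
know of no other proof of this lower bound.

In this work, we prove the same theorem without these steps. Our user draws the
partition \emph{first} and tosses the coin \emph{afterwards}. Each partition is
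kept just often enough that, under every demand, it is sent with the smallest
probability with which any demand draws it. The query is therefore independent
of the demand by construction. No constraints remain to be solved, and the
assumption $M+1<\sqrt K$ is not needed. We also shorten the converse. It was
proved in~\cite{KGHERS}, for any demand distribution of full support, by a
reduction to index coding and a greedy construction, and in~\cite{GH} by a
greedy construction and an iterated entropy inequality. Here it takes one
application of the chain rule. We do not close the gap between the two bounds.

The tools we use are known. The two codes, and the first observation in the
converse, are from~\cite{KGHERS}. The idea of mixing these codes, and the index
swap in the proof of Lemma~\ref{lem:min}, are from~\cite{GH}. Retaining the
pointwise minimum of several distributions is the classical device behind
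Doeblin's coefficient and maximal coupling (see~\cite{MS}). Naim, Ye, and El
Rouayheb~\cite{NYE} used it for ON-OFF privacy, with a full download as the
fallback. Our converse combines the entropy argument behind the acyclic-subgraph
bound of index coding~\cite{BBJK} with the random-ordering proof of the
Caro--Wei inequality~\cite{AS}; see~\cite{Gruber} for the directed form of that
inequality. Beyond basic properties of entropy and of Vandermonde matrices,
everything we need is proved below.

\section{Problem Setup}\label{sec:setup}

We work in the model of~\cite{GH}. Random variables are set in bold. We write
$[i:j]=\{i,\dots,j\}$ and $\cK=[1:K]$, and $[T]^M$ stands for the family of
$M$-subsets of a set $T$.

The server stores independent messages $\bX_1,\dots,\bX_K$, each uniform over
$\mathbb{F}_q^n$ and thus of entropy $B=n\log_2 q$. Let $\bX_T=(\bX_i)_{i\in T}$,
and fix $1\le M\le K-1$. A pair $(w,S)$ is \emph{admissible} if $w\in\cK$ and
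$S\in[\cK\setminus\{w\}]^M$. It describes a user who wants $\bX_w$ and holds
$\bX_S$.

A \emph{popularity profile} is a tuple $\Lambda=(\lambda_1,\dots,\lambda_K)$
with $\lambda_1\ge\dots\ge\lambda_K>0$, known to both parties. Let
$\lambda_{\overline T}=\sum_{i\in\cK\setminus T}\lambda_i$. The side information
index set $\bS$ is uniform over $[\cK]^M$, and the demand index $\bW$ is drawn
from outside $\bS$ in proportion to popularity. For admissible $(w,S)$, this
means
\[
p_{\bW,\bS}(w,S)=\binom{K}{M}^{-1}\frac{\lambda_w}{\lambda_{\overline S}} .
\]
In particular, $p_{\bW}(w)>0$ for all $w$. We will use the distribution of the
side information given the demand, which is
\begin{equation}\label{eq:cond}
p(S\mid w)\triangleq\frac{p_{\bW,\bS}(w,S)}{p_{\bW}(w)}
=\frac{1}{\lambda_{\overline S}\,Z_w},
\qquad\text{where}\quad
Z_w\triangleq\sum_{T\in[\cK\setminus\{w\}]^M}\frac{1}{\lambda_{\overline T}} .
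\end{equation}

The user generates a discrete query $\bQ$ from $(\bW,\bS)$ and private
randomness, all independent of the messages. On receiving $Q$, the server
returns $\bA_Q$, a function of the messages determined by $Q$. A protocol must
meet two requirements.
\begin{enumerate}
\item \emph{Decodability:} If $(w,S)$ produces $Q$ with positive probability,
then $H(\bX_w\mid\bA_Q,\bX_S)=0$.
\item \emph{Privacy:} $\bQ$ is independent of $\bW$.
\end{enumerate}
The \emph{download} is $D=\sum_Q\PP(\bQ=Q)H(\bA_Q)$, and the \emph{rate} is
$B/D$ (see also Remark~\ref{rem:convention}). The \emph{capacity} is the
supremum of the rate over all protocols and all $q$ and $n$.

\section{A Motivating Example}\label{sec:ex}

Let $K=4$, $M=1$, and $\Lambda=(2,2,1,1)$. In Partition-and-Code, the user
splits $\{1,2,3,4\}$ into two pairs, one of which is $\{w\}\cup S$, and
downloads the sum of the messages in each pair. By~\eqref{eq:cond}, the three
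pairings have the following probabilities given the demand:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
 & \{1,2\},\{3,4\} & \{1,3\},\{2,4\} & \{1,4\},\{2,3\}\\ \hline
w=1\text{ or }2 & 5/13 & 4/13 & 4/13\\
w=3\text{ or }4 & 4/14 & 5/14 & 5/14\\ \hline
\text{column minimum} & 4/14 & 4/13 & 4/13
\end{array}
\]
Privacy fails because the rows differ. The user can make them equal by
discarding the pairing just often enough to lower each entry to the minimum of
its column. The minima add up to $82/91$, so the pairing is discarded with
probability $9/91$ whatever the demand is. In that event the user asks for three
fixed MDS-coded combinations. The protocol is now private, and downloads
$2\cdot\frac{82}{91}+3\cdot\frac{9}{91}=\frac{191}{91}$ combinations on average.
The general scheme does exactly the same with a larger table.

\section{Main Results}

Let $J=[K-M:K]$ index the $M+1$ least popular messages, and define
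\begin{equation}\label{eq:c}
c\triangleq\min\Bigl\{\,p([2:M+1]\mid 1),\ \min_{i\in J}\,
p(J\setminus\{i\}\mid i)\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $M+1$ divides $K$, and let $N=K/(M+1)$. For every popularity
profile, the capacity of single-server PA-PIR-SI is at most $\RUB=1/N$ and at
least
\begin{equation}\label{eq:RLB}
\RLB=\left(K-M-(K-M-N)\,c\,\binom{K-1}{M}\right)^{-1}.
\end{equation}
A rate of at least $\RLB$ is achievable for every $n$ and every field size
$q\ge K$.
\end{theorem}

This is \cite[Theorem~1]{GH} without the hypothesis $M+1<\sqrt K$. Indeed, the
parameter $\Gamma_{\{1\},[2:M+1]}$ of that theorem is by definition
$c/p([2:M+1]\mid1)$, and it enters the lower bound multiplied by
$p([2:M+1]\mid1)$.

\begin{remark}\label{rem:all}
Theorem~\ref{thm:main} holds for all $1\le M\le K-1$ if we take
$N=\lceil K/(M+1)\rceil$. It is stated in~\cite[Remark~1]{GH} that RCS can be
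adapted to all $K$ and $M$, but the details are omitted there because of their
length. The small change needed in our proof is given in the Appendix.
\end{remark}

\begin{remark}\label{rem:convention}
In~\cite{GH}, the download is written as the average over $(w,S)$ of the entropy
of the answer, and for RCS it is evaluated conditionally on the query, as in our
definition of $D$. The capacity bounds also hold without this conditioning.
Removing it cannot decrease the download, so the upper bound persists. The
answer in our scheme has one of two lengths, so its unconditional entropy
exceeds its expected length by at most one bit. Since we bound the expected
length, the lower bound follows on letting $n\to\infty$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

The proof uses one lemma, an elementary inequality that is proved in the
Appendix.

\subsection{Converse Proof}\label{sec:converse}

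Fix a protocol and a query $Q$ of positive probability. For each $w\in\cK$,
privacy gives $\PP(\bW=w\mid\bQ=Q)=p_{\bW}(w)>0$. Hence some admissible pair
$(w,S_w)$ produces $Q$ with positive probability, and decodability gives
$H(\bX_w\mid\bA_Q,\bX_{S_w})=0$.

Given an ordering of $\cK$, let $P_w$ be the set of indices that precede $w$,
and call $w$ \emph{covered} if $S_w\subseteq P_w$. In a uniformly random
ordering, $w$ comes last in $S_w\cup\{w\}$ with probability $1/(M+1)$. So some
ordering has at least $K/(M+1)=N$ covered indices. For that ordering,
\[
H(\bA_Q)\ \ge\ I(\bA_Q;\bX_{\cK})
=\sum_{w\in\cK}\Bigl(H(\bX_w\mid\bX_{P_w})-H(\bX_w\mid\bA_Q,\bX_{P_w})\Bigr)
\ \ge\ NB,
\]
because every term is nonnegative and the term of a covered index is $B-0$.
Averaging over $Q$ gives $D\ge NB$, so the rate is at most $1/N$.

\subsection{Achievability Scheme}\label{sec:scheme}

Let $\cQ$ be the set of partitions of $\cK$ into $N$ unordered parts of size
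$M+1$. For $Q\in\cQ$ and $v\in\cK$, let $Q(v)$ be the set of the $M$ other
indices in the part containing $v$, and put
\[
m(Q)\triangleq\min_{v\in\cK}\,p(Q(v)\mid v).
\]
The number $L\ge1$ of partitions with $Q(w)=S$ is the same for every admissible
pair $(w,S)$, since it counts the ways to partition the other $K-M-1$ indices.
Fix distinct $\omega_1,\dots,\omega_K\in\mathbb{F}_q$. For a user with the pair
$(w,S)$, the scheme is as follows.

\emph{Step 1:} The user draws $Q$ uniformly from the $L$ partitions with
$Q(w)=S$.

\emph{Step 2:} With probability $m(Q)/p(S\mid w)$, the user sends $Q$.
Otherwise, the user sends a fixed symbol $\bot$. (Taking $v=w$ in the definition
of $m(Q)$ shows that this ratio is at most $1$.)

\emph{Step 3:} The server answers a partition with the $N$ sums
$\sum_{i\in T}\bX_i$, one for each part $T$. It answers $\bot$ with the $K-M$
sums $\sum_{i\in\cK}\omega_i^{\,j}\bX_i$ for $0\le j<K-M$, where $0^0=1$.

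\subsection{Proof of Decodability and Privacy}\label{sec:privacy}

If a partition was sent, the user knows every term other than $\bX_w$ in the sum
over the part containing $w$, and subtracts those terms. If $\bot$ was sent,
removing the known messages leaves an invertible Vandermonde system in the $K-M$
unknown ones. In both cases the user obtains $\bX_w$.

Given $\bW=w$, a partition $Q$ can be sent only if $\bS=Q(w)$. Therefore
\begin{equation}\label{eq:privacy}
\PP(\bQ=Q\mid\bW=w)
=p(Q(w)\mid w)\cdot\frac1L\cdot\frac{m(Q)}{p(Q(w)\mid w)}
=\frac{m(Q)}{L},
\end{equation}
which does not depend on $w$. The only other query, $\bot$, takes the remaining
probability. Hence $\bQ$ is independent of $\bW$.

\subsection{Proof of Achievable Rate}\label{sec:rate}

The particular form of~\eqref{eq:cond} is needed only for the following
inequality.

\begin{lemma}\label{lem:min}
Every admissible pair $(w,S)$ satisfies $p(S\mid w)\ge c$.
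\end{lemma}

By the lemma, $m(Q)\ge c$ for all $Q\in\cQ$. A user with the pair $(w,S)$
therefore sends a partition with probability at least $c/p(S\mid w)$. Using
privacy, we get for any $w$
\[
\theta\triangleq\PP(\bQ\ne\bot)=\PP(\bQ\ne\bot\mid\bW=w)
\ \ge\sum_{S\in[\cK\setminus\{w\}]^M}p(S\mid w)\,\frac{c}{p(S\mid w)}
=c\binom{K-1}{M}.
\]
The download is at most the expected length of the answer, and $N\le K-M$
because $K-M-N=M(N-1)$. Thus
\[
\frac DB\ \le\ \theta N+(1-\theta)(K-M)=K-M-(K-M-N)\,\theta\ \le\ \frac1{\RLB}.
\]
This proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
Replacing $m(Q)$ by $c$ in Step~2 gives the RCS scheme, so the calculation
in~\eqref{eq:privacy} also shows that RCS is private without the assumption
$M+1<\sqrt K$. Using $m(Q)$ can be strictly better, even in the range covered
by~\cite{GH}. Take $K=6$, $M=1$, and $\Lambda=(2,2,2,2,1,1)$, so that $L=3$ and
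$c=8/44$. The three pairings that contain $\{5,6\}$ have $m(Q)=8/44$, and the
other twelve have $m(Q)=8/43$. By~\eqref{eq:privacy}, $\theta=438/473$, whereas
RCS sends a partition with probability $5c=430/473$.
\end{remark}

\appendix

\subsection{Proof of Lemma~\ref{lem:min}}

First, $Z_w\le Z_i$ whenever $w\le i$. Indeed, swapping the labels $w$ and $i$
maps the $M$-sets that avoid $w$ bijectively onto those that avoid $i$. The swap
either fixes such a set $T$ or replaces its element $i$ by $w$. Since
$\lambda_w\ge\lambda_i$, it does not decrease $1/\lambda_{\overline T}$.

Now let $(w,S)$ be admissible, and put $i=\max\{w,K-M\}\in J$. The set
$S'=J\setminus\{i\}$ consists of the $M$ largest indices other than $w$, so
$\lambda_{\overline S}\le\lambda_{\overline{S'}}$. By~\eqref{eq:cond}
and~\eqref{eq:c},
\[
p(S\mid w)=\frac1{\lambda_{\overline S}\,Z_w}
\ \ge\ \frac1{\lambda_{\overline{S'}}\,Z_i}
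=p(J\setminus\{i\}\mid i)\ \ge\ c. \tag*{$\square$}
\]

\subsection{Proof of Remark~\ref{rem:all}}

This extension is not needed for the theorem of~\cite{GH}. Let $1\le M\le K-1$
and $N=\lceil K/(M+1)\rceil$. The converse is unchanged, because the number of
covered indices is an integer.

For achievability, let an element $Q$ of $\cQ$ now be a partition of $\cK$ into
$N$ parts together with, for each $v$, a set $Q(v)\in[\cK\setminus\{v\}]^M$ that
contains the rest of the part of $v$. Such objects exist: take $N$ parts of size
at most $M+1$, and pad each $Q(v)$ arbitrarily to size $M$. Permutations of
$\cK$ act on $\cQ$ and carry any admissible pair to any other. So the number $L$
of elements with $Q(w)=S$ is again positive and the same for all admissible
pairs. Moreover, $(K-M)(M+1)-K=M(K-M-1)\ge0$, which gives $N\le K-M$. With these
two facts, the scheme and its analysis apply as written, and the proof of
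Lemma~\ref{lem:min} did not use divisibility.\hfill$\square$

\end{document}
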